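# A short convergence proof for a primal-infeasible interior point algorithm for linearly constrained convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Fei (2009) proposed an interior point algorithm for minimizing a convex function with Lipschitz gradient under linear constraints. It starts from a well-centered dual-feasible point in a given box and solves one nonlinear system approximately per iteration. Their main theorem bounds the number of iterations when the box contains an optimal point. We give a short, self-contained proof of this theorem with the same hypotheses, step size and constants. The objective enters the estimates only through one three-point inequality. The same argument proves their companion theorem: with added stopping tests, the algorithm either finds an approximate solution or shows that the box contains no optimal point.

**Keywords:** convex programming; infeasible interior point algorithm; iteration complexity; three-point inequality

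## 1. Introduction

The subject of this note is the convex program

$$\min\ f(x)\quad\text{subject to}\quad Ax=b,\ x\ge 0, \tag{1}$$

with $A\in R^{m\times n}$, $b\in R^m$ and $f:R^n\to R$ convex and differentiable, together with its dual

$$\max\ b^Ty-x^T\nabla f(x)+f(x)\quad\text{subject to}\quad s=\nabla f(x)-A^Ty,\ s\ge0. \tag{2}$$

We call $s=\nabla f(x)-A^Ty$ the *dual equation*. An *optimal point* is a triple $(x,y,s)$ that satisfies the dual equation, $Ax=b$, $(x,s)\ge0$ and $x^Ts=0$.

For linear programming, Kojima, Megiddo and Mizuno (1993) proved global convergence of an infeasible interior point method. Polynomial bounds are due to Zhang (1994) and Mizuno (1994); see also Wright (1997, Chapter 6). For problem (1), Kortanek, Potra and Ye (1991) studied methods that solve a nonlinear system at each step. Wang and Fei (2009) combined these approaches. They obtained an iteration bound when $\nabla f$ is Lipschitz, the starting point is dual-feasible and well centered, and a given box contains both that point and an optimal one. We know of no other proof of their theorem.

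The hard part of their proof is the estimate of the search direction. They split the right-hand side of the step equations into four terms, introduce an auxiliary system for each, and add the solutions. This superposition is valid for quadratic $f$, but the systems are nonlinear in general, and it is not justified there. Their proof then treats the first iteration separately, uses two auxiliary functions for positivity, and makes separate computations for the lower bound on the gap, the upper bound, and centrality.

The proof below needs no splitting. A three-point inequality, applied to the current iterate and an optimal point, bounds $s$. Applied to two consecutive iterates, it bounds the direction. The main theorem requires no bound on $x$. A single estimate of the new products $x_is_i$ then yields positivity, centrality and both bounds on the gap, at every iteration including the first.

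The three-point inequality is known from first-order methods; see Valkonen (2017, Lemma B.1) for a sharper form. Comparing the iterate with a convex combination of the starting and optimal points, and shifting the direction into the null space of $A$, are devices from the linear programming literature above, and Wang and Fei use them too. The expansion of the new products is also standard. Our contribution is to use the three-point inequality to carry these devices directly to the nonlinear step. Everything we need is proved below.

We write $\|\cdot\|$ for the Euclidean norm, $e$ for the vector of ones, and $X$, $S$, $\Delta X$ for the diagonal matrices of $x$, $s$, $\Delta x$. The matrix $P=I-ee^T/n$ is an orthogonal projection. For $(x,s)>0$ we put

$$g=x^Ts,\qquad \mu=g/n,\qquad \omega=\min_i x_is_i,\qquad D=X^{1/2}S^{-1/2}.$$

Section 2 states the algorithm, and Section 3 contains the proofs.

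## 2. Algorithm

The following assumptions are in force throughout.

**Assumption 1** *The matrix $A$ has rank $m$.*

**Assumption 2** *The function $f$ is convex and differentiable on $R^n$, and $\nabla f$ is Lipschitz with constant $L>0$.*

For $\rho>0$ and $\sigma\in(0,1)$, the box and the neighborhood of the central path are

$$\Phi=\{(x,y,s):(x,s)\ge0,\ \|(x,s)\|_\infty\le\rho\},$$

$$\mathcal N=\{(x,y,s):(x,s)>0,\ \|PXs\|\le\sigma\mu\}.$$

Since $PXs=Xs-\mu e$, every point of $\mathcal N$ has $\omega\ge(1-\sigma)\mu$.

The algorithm takes tolerances $\varepsilon,\varepsilon_p>0$, parameters with

$$0<\nu\le\tfrac12\le\beta_1<\beta_2\le1,\qquad \sigma\beta_1>2\nu,\qquad \beta_2>\beta_1+\nu,$$

and a starting point $(x^0,y^0,s^0)\in\Phi\cap\mathcal N$ that satisfies the dual equation. Let $g_0=(x^0)^Ts^0$, let $\rho_0$ be the smallest entry of $(x^0,s^0)$, and set

$$R=\frac{\rho}{\rho_0},\qquad \chi=LnR^2,\qquad \tau=\frac{\rho\|(x^0,s^0)\|_1}{g_0},\qquad K=2+\chi+\tau,$$

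$$\kappa=\min\{\sigma\beta_1-2\nu,\ \beta_2-\beta_1-\nu/n\},$$

$$C=1+\beta_1+\nu/n+KR(1+L)\sqrt n,\qquad M=KR\bigl(1+(1+L)\sqrt n\bigr).$$

Then $R\ge1$ and $0<\kappa<1$. Also $C\le M$, because $1+\beta_1+\nu/n<2\le KR$.

In this notation the algorithm of Wang and Fei reads as follows. We omit the iteration index and mark the next iterate by $+$.

**Algorithm 2.1**

*Step 0.* Set $(x,y,s)=(x^0,y^0,s^0)$ and $\theta=1$.

*Step 1.* Stop if $\|Ax-b\|\le\varepsilon_p$ and $g\le\varepsilon$.

*Step 2.* Set

$$\alpha=\frac{\kappa\,\omega}{2nM^2g}. \tag{3}$$

*Step 3.* Find $(\Delta x,\Delta y)$ such that, with $\Delta s=\nabla f(x+\alpha\Delta x)-\nabla f(x)-\alpha A^T\Delta y$,

$$\alpha S\Delta x+X\Delta s=\alpha(\beta_1\mu e-Xs+r),\qquad A\Delta x=b-Ax \tag{4}$$

for some $r$ with $\|r\|_1\le\nu\mu$.

*Step 4.* Move to $(x^+,y^+,s^+)=(x+\alpha\Delta x,\ y+\alpha\Delta y,\ s+\Delta s)$ and $\theta^+=(1-\alpha)\theta$. Return to Step 1.

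By construction, every iterate satisfies the dual equation and

$$Ax-b=\theta(Ax^0-b). \tag{5}$$

As long as the iterates have $(x,s)>0$, we have $0<\alpha<1$ and hence $0<\theta\le1$.

**Remark 2.1** Step 3 has a solution whenever $(x,s)>0$. The strongly convex function

$$h\mapsto f(x+h)-\nabla f(x)^Th+\tfrac12h^TX^{-1}Sh+\alpha(s-\beta_1\mu X^{-1}e)^Th$$

has a minimizer on the nonempty affine set $Ah=\alpha(b-Ax)$. With minimizer $\alpha\Delta x$ and multiplier $\alpha\Delta y$, the Lagrange conditions are (4) with $r=0$. The results below hold for every choice allowed in Step 3.

## 3. Convergence

We begin with the three-point inequality, in a form suited to the dual equation.

**Lemma 3.1** *If $(x,y,s)$ and $(x',y',s')$ satisfy the dual equation and $Az=Ax$, then*

$$(z-x)^T(s-s')\le\tfrac L2\|z-x'\|^2.$$

*Proof.* The terms containing $y$ and $y'$ vanish because $A(z-x)=0$. Using convexity twice,

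$$\begin{aligned}(z-x)^T(s-s')&=\nabla f(x)^T(z-x)+\nabla f(x')^T(x-x')-\nabla f(x')^T(z-x')\\&\le f(z)-f(x')-\nabla f(x')^T(z-x').\end{aligned}$$

Integrating the Lipschitz condition along the segment from $x'$ to $z$ bounds the last expression by $\frac L2\|z-x'\|^2$. ∎

Two applications of this lemma bound the search direction.

**Lemma 3.2** *Suppose that $\Phi$ contains an optimal point $(x^*,y^*,s^*)$. At an iterate with $(x,s)>0$, $0<\theta\le1$ and $\theta g_0\le g$, we have*

$$\|D^{-1}\Delta x\|\le\frac{Cg}{\sqrt\omega},\qquad \|D\Delta s\|\le\frac{\alpha Cg}{\sqrt\omega}. \tag{6}$$

*Proof.* Let $d=x^0-x^*$ and $\bar x=x^*+\theta d$. By (5), $Ax-b=\theta Ad$, so $A\bar x=Ax$. Since $\|d\|_\infty\le\rho$ and $\theta\rho_0^2\le\theta g_0\le g$,

$$\theta L\|d\|^2\le\theta Ln\rho^2=\chi\theta\rho_0^2\le\chi g. \tag{7}$$

Apply Lemma 3.1 to the current iterate and the optimal point, with $z=\bar x$. By (7) it gives $(\bar x-x)^T(s-s^*)\le\chi g/2$. Now $\bar x\ge\theta\rho_0e$, $x^Ts^*\ge0$ and $\bar x^Ts^*=\theta(x^0)^Ts^*$. Hence

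$$\theta\rho_0\|s\|_1\le\bar x^Ts\le g+\theta\rho\|x^0\|_1+\chi g/2\le(1+\tau+\chi/2)g. \tag{8}$$

Put $u=\alpha D^{-1}\Delta x$, $v=D\Delta s$, $w=\alpha\theta D^{-1}d$ and $\lambda=\alpha g/\sqrt\omega$. By (4), $u+v=\alpha(XS)^{-1/2}(\beta_1\mu e-Xs+r)$, while $w=\alpha\theta(XS)^{-1/2}Sd$. Using $\|\cdot\|\le\|\cdot\|_1$, $\|Sd\|_1\le\rho\|s\|_1$ and (8), we get

$$\|u+v\|\le(1+\beta_1+\nu/n)\lambda,\qquad \|w\|\le R(1+\tau+\chi/2)\lambda. \tag{9}$$

Next apply Lemma 3.1 to the new iterate and the current one, with $z=x-\alpha\theta d$, which satisfies $Az=Ax^+$. By (7) and $\omega\le g$,

$$-(u+w)^Tv\le\tfrac L2\alpha^2\theta^2\|d\|^2\le\chi\lambda^2/2.$$

Let $H=\max\{\|u\|,\|v\|\}$, so that (6) says $H\le C\lambda$. From $\|u\|^2=u^T(u+v)-u^Tv$ and the same identity for $v$,

$$H^2\le(\|u+v\|+\|w\|)H+\chi\lambda^2/2.$$

If $H\le\lambda$, we are done. Otherwise, divide by $H$ and use (9):

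$$H\le\|u+v\|+\|w\|+\chi\lambda/2\le(1+\beta_1+\nu/n+KR)\lambda\le C\lambda. \qquad ∎$$

The next lemma describes one iteration. It does not assume that an optimal point exists.

**Lemma 3.3** *If $(x,y,s)\in\mathcal N$ and (6) holds, then $(x^+,y^+,s^+)\in\mathcal N$ and*

$$(1-\alpha)g\le g^+\le\bigl(1-\alpha(1-\beta_2)\bigr)g. \tag{10}$$

*Proof.* By (4),

$$X^+s^+=(1-\alpha)Xs+\alpha t,\qquad\text{where}\quad t=\beta_1\mu e+q,\quad q=r+\Delta X\Delta s. \tag{11}$$

The Cauchy–Schwarz inequality, (6), $C\le M$ and (3) give

$$\|q\|_1\le\nu\mu+\alpha M^2g^2/\omega=(\nu+\kappa/2)\mu\le\sigma\beta_1\mu/2.$$

Consequently,

$$t\ge\tfrac12\beta_1\mu e>0,\qquad e^Tt\le(\beta_1+\nu/n+\kappa)g\le\beta_2g,\qquad \|Pt\|\le\|q\|\le\sigma e^Tt/n.$$

Summing the entries of (11) gives $g^+=(1-\alpha)g+\alpha e^Tt$, which proves (10). Applying $P$ to (11) gives

$$\|PX^+s^+\|\le(1-\alpha)\sigma g/n+\alpha\sigma e^Tt/n=\sigma g^+/n.$$

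Finally, $x_i^+s_i^+>0$ by (11). The two factors cannot both be negative, since by (4) and $|r_i|\le\nu\mu\le\beta_1\mu$,

$$s_ix_i^++x_is_i^+=(2-\alpha)x_is_i+\alpha(\beta_1\mu+r_i)>0. \qquad ∎$$

To state the iteration bound, put

$$\tilde\alpha=\frac{\kappa(1-\sigma)}{2n^2M^2}=\left(\frac{\rho_0}{\rho}\right)^2\frac{\min\{\sigma\beta_1-2\nu,\ \beta_2-\beta_1-\nu/n\}\,(1-\sigma)}{2(2+\chi+\tau)^2n^2\bigl(1+(1+L)\sqrt n\bigr)^2},$$

$$\Xi=\max\left\{\ln\frac{g_0}{\varepsilon},\ \ln\frac{\|Ax^0-b\|}{\varepsilon_p}\right\},\qquad N=\left\lceil\frac{\Xi}{-\ln\bigl(1-\tilde\alpha(1-\beta_2)\bigr)}\right\rceil.$$

If $\Xi\le0$, the starting point passes the test in Step 1, and we read $N=0$. If $\Xi>0$ and $\beta_2=1$, we read $N=\infty$.

**Theorem 3.1** (Wang and Fei, 2009, Theorem 3.1) *Under Assumptions 1 and 2, if $\Phi$ contains an optimal point, then Algorithm 2.1 stops after at most $N$ iterations.*

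*Proof.* We claim that every iterate satisfies

$$(x,y,s)\in\mathcal N,\qquad 0<\theta\le1,\qquad \theta g_0\le g. \tag{12}$$

This holds at the start. If it holds at one iterate, then Lemma 3.2 gives (6), and Lemma 3.3 with $\theta^+=(1-\alpha)\theta$ gives (12) at the next.

Thus $\omega\ge(1-\sigma)g/n$ at every iterate, and so $\alpha\ge\tilde\alpha$. Let $\gamma=1-\tilde\alpha(1-\beta_2)$. After $k$ iterations, (10) and (5) give

$$g\le\gamma^kg_0,\qquad \|Ax-b\|\le(1-\tilde\alpha)^k\|Ax^0-b\|\le\gamma^k\|Ax^0-b\|.$$

For $k=N$ these bounds are at most $\varepsilon$ and $\varepsilon_p$, respectively. ∎

When no optimal point is known to lie in $\Phi$, Wang and Fei add the following tests after Steps 1 and 3. They list (6) with the first test. We place it with the second, where the direction has been computed.

*Step 1′.* Stop unless $\theta\rho_0\|(x,s)\|_1\le Kg$.

*Step 3′.* Stop unless (6) holds, $(x^+,s^+)>0$ and $g^+\ge(1-\alpha)g$.

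**Theorem 3.2** (Wang and Fei, 2009, Theorem 3.2) *Under Assumptions 1 and 2, Algorithm 2.1 with Steps 1′ and 3′ stops after at most $N$ iterations. If it stops in Step 1, the last iterate satisfies the dual equation, $(x,s)>0$, $\|Ax-b\|\le\varepsilon_p$ and $x^Ts\le\varepsilon$. If it stops in Step 1′ or Step 3′, then $\Phi$ contains no optimal point.*

*Proof.* Every completed iteration satisfies (6), by Step 3′. The preceding proof therefore applies without Lemma 3.2. It gives (12), the bound $N$, and the assertion about Step 1.

Suppose now that $\Phi$ contains an optimal point. By Lemmas 3.2 and 3.3, the algorithm never stops in Step 3′. For Step 1′, apply Lemma 3.1 to the current iterate and the starting point, with $z=\bar x$. This gives $(\bar x-x)^T(s-s^0)\le\frac L2\|d\|^2$. Multiply by $\theta\le1$, and use (7) and $0\le\bar x\le\rho e$:

$$\theta\rho_0\|x\|_1\le\theta x^Ts^0\le g+\theta\rho\|s^0\|_1+\chi g/2.$$

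Adding the corresponding bound for $s$ in (8) yields

$$\theta\rho_0\|(x,s)\|_1\le(2+\chi)g+\tau\theta g_0\le Kg.$$

So the algorithm never stops in Step 1′ either. ∎

**Remark 3.1** The proof also permits a longer step. Since $\rho_0^2\le g_0/n$, the bound (7) holds with $\chi g/n=LR^2g$ on the right. The last line of the proof of Lemma 3.2 then gives (6) with $C$ replaced by $M'=2R(2+\tau+LR^2)$. Hence Theorem 3.1 remains true if $M$ is replaced by $M'$ in both (3) and $\tilde\alpha$. Moreover $\tau\le2R$, because $x_i^0s_i^0\ge\rho_0(x_i^0+s_i^0)/2$. For fixed $L$, $R$ and parameters with $\beta_2<1$, this change of step lowers the factor multiplying $\Xi$ in the iteration bound from order $n^5$ to order $n^2$.
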